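# A barrier proof of multiplier bounds under CPLD for the scaled safeguarded augmented Lagrangian method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birgin, Haeser, and Martínez stated that the multiplier estimates of the safeguarded augmented Lagrangian method with a scaled stopping criterion are bounded along every subsequence converging to a feasible point that satisfies the Constant Positive Linear Dependence (CPLD) condition. Their proof starts from a normal-cone form of the criterion and relies on a functional dependence lemma. Starting from the same form, and for continuously differentiable data, we give a short self-contained proof in which that lemma is replaced by the minimization of a barrier function. We also show that the normal-cone form does not follow from the projected-gradient criterion that appears in their statement. With the latter alone, the statement is false, even for a linear program. In that case our proof bounds the multipliers by a constant times $1+\rho_k\varepsilon_k$, where $\rho_k$ is the penalty parameter and $\varepsilon_k$ is the subproblem tolerance, and this order of growth can be attained.

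**Key words:** Augmented Lagrangian methods, scaled stopping criteria, bounded multipliers, CPLD, quasinormality, barrier functions.

## 1 Introduction

This note concerns the problem

$$\text{Minimize } f(x) \text{ subject to } h(x)=0,\ g(x)\le 0,\ \ell\le x\le u, \tag{1}$$

with $f\colon\mathbb R^n\to\mathbb R$, $h\colon\mathbb R^n\to\mathbb R^m$, and $g\colon\mathbb R^n\to\mathbb R^p$ of class $C^1$ and $\ell,u\in\mathbb R^n$.

The safeguarded augmented Lagrangian method [1] penalizes $h$ and $g$ and leaves the bounds in the subproblems. Its $k$-th iteration delivers a point $x^k\in[\ell,u]$ and multiplier estimates $\lambda^{k+1}$ and $\mu^{k+1}$. Write

$$c_k=\max\{\|\lambda^{k+1}\|_\infty,\|\mu^{k+1}\|_\infty\},\qquad w^k=\frac{\nabla f(x^k)+\nabla h(x^k)\lambda^{k+1}+\nabla g(x^k)\mu^{k+1}}{\max\{1,c_k\}}. \tag{2}$$

The scaled method of Birgin, Haeser, and Martínez [7] accepts $x^k$ when

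$$\|P_{[\ell,u]}(x^k-w^k)-x^k\|_\infty\le\varepsilon_k, \tag{3}$$

where $\varepsilon_k\to0$. Their main theorem [7, Thm. 2.1] asserts that $\{c_k\}_{k\in K}$ is bounded whenever $\{x^k\}_{k\in K}$ converges to a feasible point satisfying CPLD. The first step of its proof [7, eq. (15)] rewrites (3) as

$$w^k+\nu^k\to0\quad\text{for some }\nu^k\in N(x^k), \tag{4}$$

where $N(x)$ is the normal cone to the box at $x$. The rest follows the proof by Andreani, Martínez, and Schuverdt [6] that CPLD implies the quasinormality condition of Hestenes [9]. Its key ingredient, imported from [6, Lem. 3.2], is that one constraint can locally be written as a $C^1$ function of some others.

Boundedness of multipliers has also been established under quasinormality [2], relaxed quasinormality [5], versions of these for lower-level constraints [3], an error bound when the gradients are locally Lipschitz [4], and a Polyak–Łojasiewicz inequality [4, 10]. Such arguments can be short; see [10, Thm. 3.7], which treats unscaled subproblems without bounds. To use them under CPLD, however, one must first derive their hypothesis from CPLD, and that is where the difficulty lies. Our purpose is to make this step elementary. Apart from the definition of the derivative, it will need only the existence of minimizers on compact sets, Fermat's rule, and Carathéodory's lemma.

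The statement itself needs a correction: (3) does not imply (4), and [7, Thm. 2.1] is false if only (3) is assumed. We prove its conclusion under (4), which is everything that the argument in [7] establishes. At the same time we prove that, under (3) alone, $c_k=O(1+\rho_k\varepsilon_k)$ along the subsequence, where $\rho_k$ is the penalty parameter.

Section 2 contains the algorithm, the proof, and the counterexample. Section 3 compares the proof with earlier ones, and Section 4 concludes.

**Notation.** The Euclidean norm is $\|\cdot\|$, and $P_{[\ell,u]}$ is the Euclidean projection onto $[\ell,u]=\{x\mid \ell\le x\le u\}$. Minima of vectors and $v_+=\max\{0,v\}$ are taken componentwise. For $y\in[\ell,u]$,

$$N(y)=\{\nu\in\mathbb R^n\mid y_j=\ell_j \text{ whenever }\nu_j<0,\text{ and } y_j=u_j\text{ whenever }\nu_j>0\}.$$

In particular, $v-P_{[\ell,u]}(v)\in N(P_{[\ell,u]}(v))$ for all $v\in\mathbb R^n$. A finite family of vectors is *positively linearly dependent* if some combination of them with nonnegative coefficients, not all zero, vanishes.

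## 2 Multiplier bounds for the scaled method

The algorithm of [7] is based on the function

$$L_\rho(x,\lambda,\mu)=f(x)+\frac\rho2\Big(\|h(x)+\lambda/\rho\|^2+\|(g(x)+\mu/\rho)_+\|^2\Big)$$

and may be described as follows.

**Algorithm 2.1:** Fix $\lambda_{\min}<\lambda_{\max}$, $\mu_{\max}>0$, $\rho_1>0$, $\gamma>1$, $\tau\in(0,1)$, and positive tolerances $\varepsilon_k\to0$. Repeat the following steps for $k=1,2,\dots$

**Step 1.** Pick $\bar\lambda^k\in[\lambda_{\min},\lambda_{\max}]^m$ and $\bar\mu^k\in[0,\mu_{\max}]^p$.

**Step 2.** Minimize $L_{\rho_k}(\cdot,\bar\lambda^k,\bar\mu^k)$ approximately over the box, in the sense of finding $x^k\in[\ell,u]$ that satisfies (3) with

$$\lambda^{k+1}=\bar\lambda^k+\rho_kh(x^k),\qquad \mu^{k+1}=(\bar\mu^k+\rho_kg(x^k))_+. \tag{5}$$

**Step 3.** Let $\sigma_k=\max\{\|h(x^k)\|_\infty,\|\min\{-g(x^k),\bar\mu^k/\rho_k\}\|_\infty\}$. Take $\rho_{k+1}=\gamma\rho_k$ if $k\ge2$ and $\sigma_k>\tau\sigma_{k-1}$, and $\rho_{k+1}=\rho_k$ otherwise.

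To treat all the constraints alike, we write them as $q(x)\le0$, where

$$q(x)=(h(x),\,-h(x),\,g(x),\,\ell-x,\,x-u).$$

The first $r=2m+p$ components are the penalized ones. An index $i$ is *active* at $\bar x$ if $q_i(\bar x)=0$.

**Definition 2.1** ([12]) *CPLD holds at a feasible point $\bar x$ if, for each set $T$ of active indices such that $\{\nabla q_i(\bar x)\}_{i\in T}$ is positively linearly dependent, the family $\{\nabla q_i(x)\}_{i\in T}$ is linearly dependent for all $x$ near $\bar x$.*

This is the condition of [7, Def. 2.1]. Indeed, a family that contains both $\nabla h_i$ and $-\nabla h_i$ is dependent everywhere, while choosing only one of them amounts to choosing the sign of the coefficient of $\nabla h_i$. (If $\ell_j=u_j$, the two bounds on $x_j$ count, as usual, as an equality.)

We will use Carathéodory's lemma: *a nonnegative combination of finitely many vectors is a nonnegative combination of a linearly independent subfamily.* To see this, take a nonnegative representation with the fewest nonzero terms. If its vectors were dependent, adding a suitable multiple of the dependence relation would cancel a coefficient and keep the others nonnegative.

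The next lemma says that CPLD implies quasinormality. The statement is due to [6]. Its proof below is our main contribution.

**Lemma 2.1** *Let $\bar x$ be a feasible point satisfying CPLD. Let $S$ be a nonempty set of active indices such that*

$$\sum_{i\in S}\alpha_i\nabla q_i(\bar x)=0\quad\text{with }\alpha_i>0\text{ for all }i\in S. \tag{6}$$

*Then $\bar x$ is not in the closure of the open set $U=\{x\in\mathbb R^n\mid q_i(x)>0\text{ for all }i\in S\}$.*

*Proof:* Suppose that it is. For $k=1,2,\dots$, let $z^k$ minimize over $U$ the function

$$\phi_k(x)=\|x-\bar x\|^2+\frac1k\sum_{i\in S}\frac1{q_i(x)}.$$

A minimizer exists because $\phi_k$ tends to $+\infty$ at the boundary of $U$ and at infinity. For each $x\in U$ we have $\|z^k-\bar x\|^2\le\phi_k(x)\to\|x-\bar x\|^2$, and $x$ may be taken arbitrarily close to $\bar x$. Hence $z^k\to\bar x$. Since $\bar x\notin U$, we may define $d^k=(z^k-\bar x)/\|z^k-\bar x\|$.

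The equation $\nabla\phi_k(z^k)=0$ reads $2k(z^k-\bar x)=\sum_{i\in S}\nabla q_i(z^k)/q_i(z^k)^2$. By Carathéodory's lemma,

$$d^k=\sum_{i\in T}\beta_i^k\nabla q_i(z^k), \tag{7}$$

where $\beta^k\ge0$, $T\subseteq S$, and $\{\nabla q_i(z^k)\}_{i\in T}$ is linearly independent. Pass to a subsequence on which $T$ is fixed and $d^k$ converges to a unit vector $d$. Then $\{\beta^k\}$ is bounded. Otherwise, dividing (7) by $\|\beta^k\|$ and taking limits along a further subsequence would show that $\{\nabla q_i(\bar x)\}_{i\in T}$ is positively linearly dependent, and CPLD would contradict the independence at $z^k$.

For $i\in S$, the relations $q_i(z^k)>0=q_i(\bar x)$ give $\nabla q_i(\bar x)^\top d\ge0$. By (6), all these numbers are zero. Therefore, by (7),

$$1=\lim_k\,(d^k)^\top d=\lim_k\sum_{i\in T}\beta_i^k\,\nabla q_i(z^k)^\top d=0,$$

a contradiction. □

**Theorem 2.1** *Suppose that a subsequence $\{x^k\}_{k\in K}$ of the iterates of Algorithm 2.1 converges to a feasible point $\bar x$ at which CPLD holds.*

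*(a) If (4) holds along $K$, then $\{\lambda^{k+1}\}_{k\in K}$ and $\{\mu^{k+1}\}_{k\in K}$ are bounded.*

*(b) Whether or not (4) holds, there is $C>0$ such that $c_k\le C(1+\rho_k\varepsilon_k)$ for all $k\in K$.*

*Proof:* All limits are taken along $K$ or a subsequence of it. For (a), let $y^k=x^k$ and take $\nu^k$ from (4). For (b), let $y^k=P_{[\ell,u]}(x^k-w^k)$ and $\nu^k=x^k-w^k-y^k$, so that $\|y^k-x^k\|_\infty\le\varepsilon_k$ by (3). In both cases,

$$y^k\to\bar x,\qquad \nu^k\in N(y^k),\qquad w^k+\nu^k\to0, \tag{8}$$

and it suffices to show that $c_k/(1+\rho_k\|y^k-x^k\|_\infty)$ is bounded. Suppose that it tends to infinity along a subsequence.

Let $\bar\theta^k=(\bar\lambda^k,-\bar\lambda^k,\bar\mu^k)$ and $\theta_i^k=(\bar\theta_i^k+\rho_kq_i(x^k))_+$ for $i\le r$. By (5), $\|\theta^k\|_\infty=c_k$ and the numerator of $w^k$ is $\nabla f(x^k)+\sum_{i\le r}\theta_i^k\nabla q_i(x^k)$. We may assume that $\theta^k/c_k\to\alpha$, where $\alpha\ge0$ and $\alpha\neq0$. Since $c_k\to\infty$, (8) gives

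$$\nu^k\to\nu:=-\sum_{i\le r}\alpha_i\nabla q_i(\bar x).$$

Extend $\alpha$ by giving the weight $(-\nu_j)_+$ to the constraint $\ell_j-x_j\le0$ and the weight $(\nu_j)_+$ to $x_j-u_j\le0$. Then (6) holds for the nonempty set $S=\{i\mid\alpha_i>0\}$.

Let $i\in S$. If $i\le r$, then $\theta_i^k>0$ for large $k$. As $\{\bar\theta^k\}$ is bounded and $q_i$ is Lipschitz continuous on the box,

$$\rho_kq_i(y^k)=\theta_i^k+O(1+\rho_k\|y^k-x^k\|_\infty)=(\alpha_i+o(1))\,c_k,$$

so $q_i(y^k)>0$ for large $k$. If $i>r$, then $q_i$ is a bound on some $x_j$ with $\nu_j\ne0$, and $\nu_j^k$ has the sign of $\nu_j$ for large $k$. Since $\nu^k\in N(y^k)$, we get $q_i(y^k)=0$ and $q_i(y^k+t\nu)=t\alpha_i$ for all $t$.

In both cases $q_i(\bar x)\ge0$, so $i$ is active by feasibility. Moreover, for each large $k$, the point $y^k+t\nu$ lies in the set $U$ of Lemma 2.1 for all small $t>0$. Thus $y^k$, and hence $\bar x$, belongs to the closure of $U$. This contradicts Lemma 2.1. □

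The theorem gives the statement of [7, Thm. 2.1] exactly as printed in each of the following situations.

- The sequence $\{\rho_k\varepsilon_k\}_{k\in K}$ is bounded. This follows from (b).
- Every bound that is active at $\bar x$ is active at $x^k$ for large $k\in K$, as happens when $\ell<\bar x<u$. The vectors used for (b) then satisfy $\nu^k\in N(y^k)\subseteq N(\bar x)\subseteq N(x^k)$ for large $k\in K$, so (4) holds.
- The subproblems are stopped when $\min_{\nu\in N(x^k)}\|w^k+\nu\|_\infty\le\varepsilon_k$. This test gives (4), and every exact solution of the subproblem passes it. It also implies (3), because $P_{[\ell,u]}(x^k+\nu)=x^k$ for $\nu\in N(x^k)$ and $P_{[\ell,u]}$ is nonexpansive in each coordinate.

Some assumption beyond (3) is indispensable. Take the linear program

$$\text{Minimize } x_2\text{ subject to } x_1=0,\ 0\le x_1\le1,\ -1\le x_2\le1, \tag{9}$$

with $h(x)=x_1$. The constraint gradients are constant, so CPLD holds at every feasible point. Choose $\rho_1=16$, $\gamma=4$, $\tau=1/4$, $\varepsilon_k=2^{-k}$, and any nonnegative safeguarded multipliers $\bar\lambda^k$. We claim that Algorithm 2.1 can generate $x^k=(2^{-k},0)$.

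For these points $\sigma_k=2^{-k}>\tau\sigma_{k-1}$ when $k\ge2$, so $\rho_k=4^k$ for $k\ge2$. Consequently, for all $k\geq 1$,

$$c_k=\lambda^{k+1}=\bar\lambda^k+\rho_k\varepsilon_k\ge2^k,\qquad w^k=(1,1/c_k),\qquad P_{[\ell,u]}(x^k-w^k)-x^k=(-2^{-k},-1/c_k).$$

Thus (3) holds at every iteration, as claimed. The iterates converge to the feasible point $(0,0)$, which is not a KKT point, and $\lambda^{k+1}\to\infty$ at the rate allowed by Theorem 2.1(b). Condition (4) fails because $x^k$ is interior to the box, so that $N(x^k)=\{0\}$, whereas $w^k\to(1,0)$. The normal vector supplied by (3) belongs to the cone at the projected point, which need not be the cone at $x^k$.

## 3 Discussion

In [7], the contradiction is reached by singling out one constraint and expressing its gradient through an independent family of the others. That relation is extended to a neighborhood and integrated to a functional dependence by [6, Lem. 3.2], a result of constant-rank-theorem type. The derivative of the resulting function is then identified, and the signs in its Taylor expansion are compared with a remainder that is small relative to the constraint values.

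Lemma 2.1 avoids this construction because it does not try to reach a contradiction at the iterates. They serve only to show that $U$ accumulates at $\bar x$, after which the barrier selects better points of $U$. The limiting direction of those points is both a combination of the gradients $\nabla q_i(\bar x)$, $i\in S$, and orthogonal to all of them. No inverse function, implicit function, or rank theorem is involved, and neither is an error bound or Lipschitz continuity of the gradients.

The separate ingredients are classical. The inverse barrier is treated in [8], and obtaining multipliers from an auxiliary minimization with the term $\|x-\bar x\|^2$ is familiar from McShane [11]. Bounding coefficients by combining Carathéodory's lemma with CPLD is the standard use of that condition [12, 1]. Normalizing the multipliers and reading the signs of the constraints from (5) is the argument of [2, 7], to which we added the points $y^k$. Forcing the penalty parameter to grow by slow progress, as we did for (9), is also the mechanism of the examples in [7, §2] and [10, §4.1]. The latter exhibits unbounded multipliers caused by a non-Lipschitz term in the objective. We are not aware of an earlier barrier proof of Lemma 2.1.

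Finally, CPLD enters the proof of Theorem 2.1 only through the conclusion of Lemma 2.1. The theorem therefore also holds when $\bar x$ is a quasinormal point of the system $q(x)\le0$, with the bounds counted as constraints.

## 4 Conclusions

A single barrier minimization shows that CPLD implies quasinormality. This gives an elementary proof that, under the normal-cone condition (4) used in [7], the multipliers of the scaled method are bounded along subsequences converging to feasible CPLD points. If only the projected-gradient criterion (3) is imposed, boundedness can fail. What holds along those subsequences is $c_k=O(1+\rho_k\varepsilon_k)$, and problem (9) shows that this order cannot be improved in general.

## References

[1] R. Andreani, E. G. Birgin, J. M. Martínez, and M. L. Schuverdt, On augmented Lagrangian methods with general lower-level constraints, *SIAM Journal on Optimization* 18, pp. 1286–1309, 2008.

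[2] R. Andreani, N. S. Fazzio, M. L. Schuverdt, and L. D. Secchin, A sequential optimality condition related to the quasi-normality constraint qualification and its algorithmic consequences, *SIAM Journal on Optimization* 29, pp. 743–766, 2019.

[3] R. Andreani, G. Haeser, M. da Rosa, and D. O. Santos, On constraint qualifications for lower-level sets and an augmented Lagrangian method, preprint, *Optimization Online*, 2025.

[4] R. Andreani, G. Haeser, R. W. Prado, and L. D. Secchin, Primal-dual global convergence of an augmented Lagrangian method under the error bound condition, preprint, *Optimization Online*, 2025, revised 2026.

[5] R. Andreani, G. Haeser, M. L. Schuverdt, and L. D. Secchin, A relaxed quasinormality condition and the boundedness of dual augmented Lagrangian sequences, preprint, *Optimization Online*, 2024.

[6] R. Andreani, J. M. Martínez, and M. L. Schuverdt, On the relation between constant positive linear dependence condition and quasinormality constraint qualification, *Journal of Optimization Theory and Applications* 125, pp. 473–485, 2005.

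[7] E. G. Birgin, G. Haeser, and J. M. Martínez, Safeguarded augmented Lagrangian algorithms with scaled stopping criterion for the subproblems, preprint, *Optimization Online*, October 27, 2023. All comments in this note refer to this version.

[8] A. V. Fiacco and G. P. McCormick, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, Wiley, New York, NY, 1968.

[9] M. R. Hestenes, *Optimization Theory: The Finite Dimensional Case*, Wiley, New York, NY, 1975.

[10] C. Kanzow and J. Krüger, Convergence of the safeguarded augmented Lagrangian method under the Polyak-Łojasiewicz constraint qualification for constrained composite optimization, arXiv:2606.25567, 2026.

[11] E. J. McShane, The Lagrange multiplier rule, *American Mathematical Monthly* 80, pp. 922–925, 1973.

[12] L. Qi and Z. Wei, On the constant positive linear dependence condition and its application to SQP methods, *SIAM Journal on Optimization* 10, pp. 963–981, 2000.
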